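\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,tcolorbox}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtcolorbox{tbox}{colback=blue!5!white,colframe=white,boxrule=0pt,left=0mm,right=0mm,boxsep=3pt}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\clip}{clip}
\newcommand{\rB}{\mathrm{B}}
\newcommand{\rF}{\mathrm{F}}
\newcommand{\rT}{\mathrm{T}}
\newcommand{\rK}{\mathrm{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\abi}{[\alpha I,\beta I]}

\title{Unit-Step Riemannian Gradient Descent for the Bures--Wasserstein Barycenter:\\ A Nearly Linear Lower Bound in the Condition Number}
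\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bures--Wasserstein (BW) barycenter of positive definite matrices is usually computed by a fixed-point iteration, which is Riemannian gradient descent at unit step size.
Dimension-free bounds on the iteration count of gradient descent have fallen from $\kappa^{5/2}$ to $\kappa^{3/2}$ to $\kappa$, where $\kappa$ is the condition number of the ensemble. Near the solution, $O(\sqrt\kappa)$ unit steps suffice to halve the error.
We show that the true worst-case exponent is $1$.
For every $\gamma>0$ and all large $\kappa$, we construct at most $\kappa^\gamma$ matrices of dimension at most $\kappa$ on which the iteration, started at a multiple of the identity, retains a fraction $\kappa^{-\gamma}$ of its initial error after $\kappa^{1-\gamma}$ steps.
The same holds for Afham's projected variant.
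The proof makes the iteration run a Boolean circuit that keeps most of its own unstable directions from growing, by feeding them positive matrices whose product is nilpotent.
Non-commutativity is necessary for this. For the invariant matrix projection problem we prove that the exponent is $1/2$ for multiplicity-free representations, and $1$ as soon as multiplicity two is allowed.
\end{abstract}

\section{Introduction}
We determine how the worst-case iteration count of the standard algorithm for BW barycenters depends on the condition number.
These barycenters are the Wasserstein means of centered Gaussian measures~\cite{AC11}, and several quantities of quantum information reduce to them or to a close relative~\cite{BRT25}.
The squared BW distance and the fidelity of two positive semidefinite matrices are
\[
\rB(R,S):=\Tr[R+S]-2\rF(R,S),\qquad \rF(R,S):=\Tr\big[(S^{1/2}RS^{1/2})^{1/2}\big].
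\]
For $0<\alpha\le\beta$ we write $\abi:=\{S:\alpha I\le S\le\beta I\}$ and $\kappa:=\beta/\alpha$.

\begin{problem}[Barycenter]\label{P1}
Given $d\times d$ matrices $R_1,\dots,R_n\in\abi$ and a probability vector $w$, find the positive definite minimizer $S_\star$ of $f(S):=\frac12\sum_iw_i\rB(R_i,S)$.
\end{problem}

\paragraph{An algorithm and an exponent.}
The fixed-point (FP) iteration of \'Alvarez-Esteban et al.~\cite{ABCM16} is
\begin{equation}\label{eq:FP}
S_{t+1}=\rK(S_t),\qquad \rK(S):=\rT(S)\,S\,\rT(S),\qquad \rT(S):=\sum_iw_i\,S^{-1}\#R_i,
\end{equation}
where $\#$ is the matrix geometric mean.
It is Riemannian gradient descent (RGD) on the BW manifold with step size one~\cite{ZP19}.
Afham's \emph{projected} iteration~\cite{Afh26} also clips the eigenvalues to $[\alpha,\beta]$ after each step.
We measure progress by the gap $\eps(S):=f(S)-f(S_\star)$ and put $\eps_t:=\eps(S_t)$.

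Afham proved that the projected iteration halves the gap every $O(\kappa^{3/2})$ steps in any dimension. He observed much faster convergence in experiments, and asked whether the exponent can be lowered or the worst case is attained only on rare instances.
A bound of order $\kappa$ has since been obtained for the unclipped unit step~\cite{RLCW26}.
There is good reason to hope for $\sqrt\kappa$. The Riemannian Hessian of $f$ at $S_\star$ has spectrum in $[\kappa^{-1/2},1]$, by~\eqref{eq:growth} below, so every trajectory eventually halves its gap every $O(\sqrt\kappa)$ steps.
A larger exponent can only come from a long nonlinear transient. We show that such transients exist.

Their cause is easiest to locate in the following problem of Brahmachari, Rubboli and Tomamichel~\cite{BRT25}.

\begin{problem}[Invariant matrix projection]\label{P2}
Given $R\in\abi$ and a projective unitary representation $\{U_i\}_{i=1}^n$ of a finite group, minimize $\frac12\rB(R,S)$ over the positive definite $S$ that commute with every $U_i$.
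\end{problem}

On invariant matrices this is Problem~\ref{P1} for the equally weighted ensemble $U_iRU_i^\dagger$, whose barycenter is invariant by uniqueness.
The iteration is~\eqref{eq:FP} from an invariant start, with $\rT(S)=\Phi(S^{-1}\#R)$ and $\Phi(X):=\frac1n\sum_iU_iXU_i^\dagger$.
The invariant matrices commute with each other exactly when the representation is multiplicity-free.

\paragraph{Positive steps can cancel.}
The iteration multiplies a square root of $S_t$ by the positive matrix $\rT(S_t)$.
One expects a direction in which $\rT(S_t)$ always exceeds $1$ to grow exponentially, and with commuting matrices it does.
But let $e_1,e_2$ be the standard basis of $\mathbb R^2$, let $c_\pm:=(1,\pm2)^\top$, and set
\begin{equation}\label{eq:nil}
M_0:=e_1e_1^\top,\qquad M_\pm:=M_0+c_\pm c_\pm^\top=\begin{pmatrix}2&\pm2\\ \pm2&4\end{pmatrix},\qquad\text{so that}\quad M_-M_+=\begin{pmatrix}0&-4\\4&12\end{pmatrix}.
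\end{equation}
For any gain $g$, each of $gM_0$, $gM_+$, $gM_-$ dominates $g\,e_1e_1^\top$, yet the product $g^3M_-M_+M_0$ is nilpotent.
A $2\times2$ block that receives these multipliers in turn stays small, although $f$ would fall steeply if it grew.
Our task is to make the autonomous iteration~\eqref{eq:FP} generate this periodic forcing by itself, for almost $\kappa$ steps.

\subsection{Related Works}
\textbf{Upper bounds.}
Chewi et al.~\cite{CMRS20} proved the first linear rate for~\eqref{eq:FP}, with constants that can be exponential in $d$; see also~\cite{BRT25,Sra26}.
Altschuler et al.~\cite{ACGS21} removed the dimension at step size $1/(2\kappa)$, and Afham~\cite{Afh26} did so at unit step size with clipping.
Rayn et al.~\cite{RLCW26}, in work on projections onto product Gaussians, obtained the contraction factor $1-1/(2\kappa)$ without clipping.
They also show that a uniform \emph{single-step} guarantee must deteriorate.
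A bound on one step does not bound the iteration count from below, since a trajectory may be slow for one step and fast afterwards.
We know of no earlier lower bound on the iteration count beyond the order $\sqrt\kappa$ given by linearization.

\textbf{Slow trajectories.}
Du et al.~\cite{DJL17} slow down gradient descent by a sequence of saddle points, and Fearnley et al.~\cite{FGHS22} encode circuits in its objective.
Both are free to design a non-convex function, whereas our $f$ is convex in $S$ and only its data may be chosen.
Vattani's lower bound for $k$-means~\cite{Vat11}, which uses gadgets of geometrically varying size, is closer in spirit.
Ru et al.~\cite{RLGJ26} give slow instances of the related Reimpell--Werner iteration. There the slowness comes from flatness near the optimum.

\textbf{Borrowed ideas.}
Stabilization by periodic forcing is classical, from Kapitza's pendulum to vibrational control~\cite{Mee80}. So is the fact that products of several positive matrices need not resemble positive matrices~\cite{Bal68}.
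Our broadcast network is the parallel prefix scheme of Kogge and Stone~\cite{KS73}.
Section~\ref{sec:comm} adapts the relative entropy argument used for Blahut--Arimoto-type algorithms~\cite{Ari72,CT84}.

\subsection{Our contributions}
\paragraph{1. A nearly linear lower bound.}
The main result is the following.

\begin{tbox}
\begin{theorem}[Lower bound from the canonical start]\label{thm:main}
Let $\gamma\in(0,1)$ and let $\kappa=\beta/\alpha$ be sufficiently large in terms of $\gamma$.
There is an equally weighted ensemble of $n\le\kappa^\gamma$ real matrices in $\abi$, of dimension $d\le\kappa$, with the following property.
From any $S_0=cI$ with $c\in[\alpha,\beta]$, the FP iterates stay in $\abi$, so they equal the projected iterates, and
\[
f(S_t)-f(S_\star)\ \ge\ \kappa^{-\gamma}d\beta\ \ge\ \kappa^{-\gamma}\big(f(S_0)-f(S_\star)\big)\qquad\text{for all }t\le\kappa^{1-\gamma}.
\]
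\end{theorem}
\end{tbox}

Let $t_*(\kappa,\epsilon)$ be the least $t$ such that $\eps_t\le\epsilon\,\eps_0$ for every instance with $\beta/\alpha=\kappa$, in every dimension, and every $S_0\in\abi$.

\begin{tbox}
\begin{cor}[The exponent is one]\label{cor:exp}
For both the FP iteration and the projected iteration, and every fixed $\epsilon\in(0,1)$,
\[
\kappa^{1-o(1)}\le t_*(\kappa,\epsilon)\le\lceil10\kappa\log(1/\epsilon)\rceil\qquad(\kappa\to\infty).
\]
\end{cor}
\end{tbox}
The new part is the lower bound. An upper bound of this order is due to~\cite{RLCW26}; Appendix~\ref{app:upper} proves the form stated here.

\paragraph{2. A dichotomy in the multiplicities.}
For multiplicity-free instances of Problem~\ref{P2}, such as the fidelity of coherence, we prove that the exponent is $1/2$. From a scalar start we also prove the condition-free bound $\eps_t\le\Tr[R]\log d/(2t)$ (Theorem~\ref{thm:comm}).
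The instances of Theorem~\ref{thm:main} need only multiplicity two (Remark~\ref{rem:two}).
They rule out every bound of the form $\eps_t\le d\beta\,t^{-c}\operatorname{polylog}(d\kappa)$ with $c>0$, so the condition-free bound has no non-commutative analogue.

\paragraph{3. The canonical start does not protect the spectral floor.}
Afham also asked whether the FP iterates always stay in $\abi$ when $S_0$ is a multiple of the identity; compare~\cite[Remark~2]{BRT25}.
They do not, already for four $4\times4$ matrices (Appendix~\ref{app:exit}).

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
&Setting&Iterations to halve the gap\\
\midrule
Altschuler et al.~\cite{ACGS21}&step size $1/(2\kappa)$&$O(\kappa^{5/2})$\\
Afham~\cite{Afh26}&unit step, clipped&$O(\kappa^{3/2})$\\
Rayn et al.~\cite{RLCW26}&unit step&$O(\kappa)$\\
\textbf{This work}&unit step, clipped or not&at least $\kappa^{1-o(1)}$\\
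\midrule
Brahmachari et al.~\cite{BRT25}&unit step, multiplicity-free&$O(\kappa^{3/2})$\\
\textbf{This work}&unit step, multiplicity-free&$\Omega(\sqrt\kappa)$ and $O(\sqrt\kappa\log\kappa)$\\
\bottomrule
\end{tabular}
\caption{Dimension-free worst-case bounds for RGD on the BW manifold.}
\end{table}

\paragraph{Techniques.}
The iterate contains $N=\kappa^{1-o(1)}$ blocks of size $2\times2$, called cells.
A cell left alone grows from scale about $\alpha$ to scale about $\beta$, and we then say that it fires.
Scalar blocks act as NOR gates.
When cell $j$ fires, the gates deliver one round of the multipliers~\eqref{eq:nil} to every cell with a sufficiently larger index, which postpones all of them by three steps.
The cells therefore fire one at a time.
This is compatible with monotone descent: one firing lowers $f$ by about $\beta$, while holding back one cell for one round dissipates only about $\alpha$.

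\paragraph{Organization.}
Section~\ref{sec:prelim} lists the facts we use.
Section~\ref{sec:constr} builds the instance, and Section~\ref{sec:lower} proves Theorem~\ref{thm:main} and Corollary~\ref{cor:exp}.
Section~\ref{sec:comm} treats the multiplicity-free case.

\section{Mathematical Preliminaries}\label{sec:prelim}
We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\rF}$ for the Euclidean, operator and Frobenius norms, and $\clip_{a,b}(x):=\min\{\max\{x,a\},b\}$. Clipping acts on Hermitian matrices through their eigenvalues.

For $S>0$ and $R\ge0$, the matrix $X=S^{-1}\#R:=S^{-1/2}(S^{1/2}RS^{1/2})^{1/2}S^{-1/2}$ satisfies $XSX=R$ and $\Tr[XS]=\rF(R,S)$.
The geometric mean is symmetric, monotone in each argument, and commutes with invertible congruences~\cite{Bha07}. Directly from the definition,
\begin{equation}\label{eq:gm}
S^{-1}\#(c^2R)=c\,(S^{-1}\#R)\quad(c>0),\qquad S^{-1}\#I=S^{-1/2},\qquad S^{-1}\#(rr^\top)=\frac{rr^\top}{\sqrt{r^\top Sr}}.
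\end{equation}

The function $f$ is convex in the ordinary sense, with $\nabla f=\frac12(I-\rT)$. Its minimizer is unique, lies in $\abi$, and satisfies $\rT(S_\star)=I$.
For every $S>0$ and $c>0$,
\begin{equation}\label{eq:descent}
\rK(cS)=\rK(S)\le\sum_iw_iR_i,\qquad f(\rK(S))\le f(S)-\tfrac12\Tr\big[S(\rT(S)-I)^2\big].
\end{equation}
These facts are in~\cite{AC11,BJL19,BRT25}.
Only the upper bounds use the further estimates~\cite{CMRS20,ACGS21}
\begin{equation}\label{eq:growth}
\kappa^{-1/2}\,\rB(S,S_\star)\le2\eps(S)\le\rB(S,S_\star).
\end{equation}

\section{The Construction: A Circuit inside the Fixed-Point Iteration}\label{sec:constr}
Section~\ref{sec:real} shows that a large class of block-diagonal dynamics can be realized by barycenter problems.
Sections~\ref{sec:parts} and~\ref{sec:wiring} choose one member of that class, and Section~\ref{sec:ideal} computes its idealized behavior.

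\subsection{Networks and their realization}\label{sec:real}
A \emph{network} consists of a finite set $V$ of \emph{sites} and a finite list of \emph{couplings}.
A site $u$ carries a space, $\mathbb R$ or $\mathbb R^2$, and a number $\phi_u\ge1$ called its \emph{floor}.
A coupling is a vector $r=(r_u)_{u\in V}$ with $|r|\ge1$, together with a \emph{bias} $\theta_r>0$. It \emph{touches} $u$ if $r_u\neq0$.
For an integer $Q$, the network is \emph{$Q$-bounded} if each coupling touches at most $Q$ sites, each site is touched by at most $Q$ couplings, and $Q^{-1}\le|r|^2/\theta_r\le Q$ for all $r$.

A \emph{state} is a positive definite block-diagonal matrix $s=\bigoplus_us_u$. Put
\[
\omega^-_r(s):=\big(\theta_r^2+r^\top s\,r\big)^{-1/2},\qquad \omega^+_r(s):=\big(\theta_r^2+r^\top\clip_{0,Q\theta_r}(s)\,r\big)^{-1/2}.
\]
Then $\omega_r^-\le\omega_r^+\le1/\theta_r$. The first two agree if $\|s_u\|\le Q\theta_r$ at every site that $r$ touches.

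\begin{tbox}
\begin{lemma}[Realization Lemma]\label{lem:real}
There is an absolute constant $C$ such that the following holds for all large $Q$, every $Q$-bounded network, and every $0<\alpha\le Q^{-C}$.
There are $n\le Q^C$ equally weighted real matrices of dimension $d\le Q^C|V|$, with
\[
\lambda_{\min}(R_i)=\alpha,\qquad\lambda_{\max}(R_i)\le Q^C\max_{r,u}\{|r|^2,\phi_u^2\},
\]
and a set $\mathcal Z$ of diagonal matrices $z\ge\alpha I$, such that:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\rK(I)=s\oplus z$ for a state $s$ and some $z\in\mathcal Z$, and $0\le s_u^{1/2}-\phi_uI\le Q^{-2}(1+\max_r|r_u|)I$.
\item Let $S=s\oplus z$ with $s\ge Q^{-2}I$ a state and $z\in\mathcal Z$. Then $\rT(S)$ is block diagonal, the last summand of $\rK(S)$ lies in $\mathcal Z$, and the block of $\rT(S)$ at $u\in V$ is
\begin{equation}\label{eq:real}
T_u=\phi_us_u^{-1/2}+\sum_r\omega_r\,r_ur_u^\top+E_u,\qquad\omega_r^-(s)\le\omega_r\le\omega_r^+(s),\quad\|E_u\|\le Q^{-1}.
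\end{equation}
\end{enumerate}
\end{lemma}
\end{tbox}

\begin{proof}
Call a quantity \emph{negligible} if its norm is at most $Q^c\sqrt\alpha$ for an absolute constant $c$. By taking $C$ large, we make each negligible quantity below smaller than $Q^{-5}$.

\emph{Step 1: the ensemble.}
For each coupling put $\nu_r:=Q^3|r|$, and add $Q^{12}$ private scalar \emph{auxiliary} sites with floor $\theta_r/\nu_r$ (these floors may be below $1$).
Extend $r$ to a vector $\tilde r$ with entry $\nu_r/Q^6$ on each of them, so that $|\tilde r|^2=|r|^2+\nu_r^2$.
Add also one dummy coordinate.
Let $\mathcal Z$ consist of the diagonal matrices on the new coordinates that equal $\alpha$ on the dummy and satisfy $\phi_u\le\sqrt{z_u}\le(1+Q^{-4})\phi_u$ on every auxiliary site.
Since $\theta_r\ge1/Q$, at an auxiliary site of $r$ we then have
\begin{equation}\label{eq:aux}
Q^{-8}\le Q^{-7}\theta_r\le z_u\le Q\theta_r.
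\end{equation}

Color the couplings greedily with $Q^2$ colors so that couplings of one color touch disjoint sets of sites. With $\chi:=Q^2+1$, define
\[
R^{(0)}:=\alpha I+\chi^2\bigoplus_u\phi_u^2I,\qquad R^{(c)}:=\alpha I+\chi^2\sum_{r\text{ of color }c}\tilde r\tilde r^\top\quad(1\le c\le Q^2),
\]
each equal to $\alpha$ on the dummy.
Take a Sylvester--Hadamard matrix $(h_{ik})$ of order between $2Q^{12}$ and $4Q^{12}$, and number the sites of each $\tilde r$.
For each row $i$, conjugate $R^{(c)}$ by the sign matrix that multiplies the $k$th site of each coupling of color $c$ by $h_{ik}$. For $c=0$, repeat $R^{(0)}$ once per row.
These matrices form the ensemble, and they satisfy the stated bounds on $n$, $d$ and the eigenvalues.

A block-diagonal $S=\bigoplus_uS_u$ commutes with the sign matrices. Averaging over the rows therefore deletes the off-diagonal blocks of $S^{-1}\#R^{(c)}$.
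So $\rT(S)$ is block diagonal, and $\rK(S)$ equals $\alpha$ on the dummy.
With $\alpha_1:=\alpha/\chi^2$, equation~\eqref{eq:gm} gives, at every other site,
\begin{equation}\label{eq:exact}
T_u=\Big(\sqrt{\phi_u^2+\alpha_1}+\chi_u\sqrt{\alpha_1}\Big)S_u^{-1/2}+\sum_{\tilde r\text{ touching }u}(X_r)_{uu},\qquad X_r:=S_r^{-1}\#(\tilde r\tilde r^\top+\alpha_1I).
\end{equation}
Here $\chi_u\le\chi$ counts the colors that miss $u$, and $S_r$ is the restriction of $S$ to the sites of $\tilde r$.

\emph{Step 2: each $X_r$ is nearly of rank one.}
Let $S$ be as in (ii), so $S_r\ge Q^{-8}I$.
For a unit vector $x\perp\tilde r$, the identity $X_rS_rX_r=\tilde r\tilde r^\top+\alpha_1I$ gives $|X_rx|\le Q^4\sqrt\alpha$. Hence
\begin{equation}\label{eq:rankone}
\|X_r-\omega\,\tilde r\tilde r^\top\|\le2Q^4\sqrt\alpha,\qquad\text{where }\omega:=\tilde r^\top X_r\tilde r/|\tilde r|^4.
\end{equation}
Put $\hat S:=\clip_{0,Q\theta_r}(S_r)$, $\rho^2:=\tilde r^\top S_r\tilde r$ and $\hat\rho^2:=\tilde r^\top\hat S\tilde r$.
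Monotonicity gives $X_r\ge\tilde r\tilde r^\top/\rho$, so $\omega\ge1/\rho$.
With $y:=\hat S^{1/2}\tilde r$, it also gives
\[
X_r\le\hat S^{-1/2}(yy^\top+\alpha_1\hat S)^{1/2}\hat S^{-1/2}\le\hat S^{-1/2}(yy^\top+\alpha Q\theta_rI)^{1/2}\hat S^{-1/2}\le\frac{\tilde r\tilde r^\top}{\hat\rho}+\sqrt{\alpha Q\theta_r}\,\hat S^{-1}.
\]
Read this inequality at the diagonal entry of an auxiliary site. By~\eqref{eq:aux} and~\eqref{eq:rankone},
\[
(\omega-1/\hat\rho)\,\nu_r^2Q^{-12}\le(2Q^4+Q^8)\sqrt\alpha.
\]
Since $|\tilde r|^2\le2\nu_r^2$, we may replace $\omega$ by $\omega':=\min\{\omega,1/\hat\rho\}$, and $X_r-\omega'\tilde r\tilde r^\top$ is still negligible.
The auxiliary sites contribute between $\theta_r^2$ and $(1+Q^{-4})^2\theta_r^2$ to both $\rho^2$ and $\hat\rho^2$. Thus $(1-Q^{-4})\omega_r^-\le\omega'\le\omega_r^+$.

\emph{Step 3: conclusion.}
Set $\omega_r:=\max\{\omega',\omega_r^-\}$. This changes $\omega'r_ur_u^\top$ by at most $Q^{-4}|r|^2/\theta_r\le Q^{-3}$.
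The first term of~\eqref{eq:exact} is $\phi_uS_u^{-1/2}$ plus a negligible positive matrix. Summing over at most $Q$ couplings gives~\eqref{eq:real}.
At an auxiliary site, $\omega'\nu_r^2Q^{-12}\le Q^{-5}$, so $0\le T_u-\phi_uz_u^{-1/2}\le2Q^{-5}$.
The new value $T_u\sqrt{z_u}$ of $\sqrt{z_u}$ therefore lies in $[\phi_u,(1+Q^{-4})\phi_u]$. This proves (ii).

For $S=I$ we have $\rK(I)^{1/2}=\rT(I)$, and $X_r-\tilde r\tilde r^\top/|\tilde r|$ is negligible.
The block of $\tilde r\tilde r^\top/|\tilde r|$ has norm at most $Q^{-3}|r_u|$ at $u\in V$, and at most $\nu_rQ^{-12}\le Q^{-5}\phi_u$ at an auxiliary site.
Auxiliary floors are at least $Q^{-4}$, so negligible terms remain negligible after division by $\phi_u$. Now (i) follows from~\eqref{eq:exact}.
\end{proof}

\subsection{Gates, cells and kicks}\label{sec:parts}
Fix an integer $L\ge10$, let $g$ be a large integer, and put
\[
b:=g^{20},\qquad D:=b^L,\qquad N:=D^L,\qquad Q:=b^{4L}.
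\]
The symbols $O(\cdot)$ and $o(1)$ refer to $g\to\infty$. They may depend on $L$, but are uniform in time, in the site and in $\alpha$. In $O(L)$ and $O(L^2)$ the constants are absolute.
Every site $u$ has a \emph{size} $\sigma_u$, and a state assigns it an \emph{amplitude} $a_u$, as follows.

\paragraph{Cells.}
A cell is a two-dimensional site with floor $1$, size $W$ (fixed below) and amplitude $a_u:=(e_1^\top s_ue_1)^{1/2}/W$.
It has two couplings that touch no other site: $We_1$ with bias $W^2/g$, and $We_2$ with bias $g^7W^2$.
When $\omega_r=\omega_r^-$, their contributions to~\eqref{eq:real} are
\begin{equation}\label{eq:drive}
\frac{e_1e_1^\top}{\sqrt{a_u^2+g^{-2}}}\qquad\text{and}\qquad\frac{e_2e_2^\top}{\sqrt{g^{14}+e_2^\top s_ue_2/W^2}}.
\end{equation}
The first multiplies the amplitude by about $g$ per step until it reaches about $1$. The second only keeps the block away from singularity.

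\paragraph{Gates.}
A gate $v$ is a scalar site with a \emph{depth} $h_v$, floor $\sigma_vb^{-h_v}$, amplitude $a_v:=\sqrt{s_v}/\sigma_v$, and a possibly empty set of \emph{inputs}.
It owns one coupling, with bias $\sigma_v^2/b$, entry $\sigma_v$ at $v$, and entry $b\sigma_v^2/\sigma_u$ at each input $u$. If $u$ is a cell, that entry is multiplied by $e_1$.
When $\omega_r=\omega^-_r$, this coupling contributes to $T_v$ the number
\begin{equation}\label{eq:gate}
(a_v^2+\Pi_v^2)^{-1/2},\qquad\text{where }\Pi_v^2:=b^{-2}+b^2\sum_{u\text{ input of }v}a_u^2.
\end{equation}
So $a_v$ rises to about $1$ when all inputs are small, and sinks to $b^{-h_v}$ when some input is near $1$.

A \emph{relay} is a pair of gates $(x,y)$ with $\sigma_x=b^3\sigma_y$.
The gate $x$ has depth $3$ and receives the inputs of the relay. The \emph{output} $y$ has depth $L$ and the single input $x$.

\paragraph{Kicks.}
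To \emph{attach} a relay $(x,y)$ to a cell with bias $\theta$ is to add two couplings of bias $\theta$, called kicks, with the following entries:
\[
\begin{array}{c|ccc}
&\text{at the cell}&\text{at }x&\text{at }y\\ \hline
+\text{ kick}&\sqrt{g\theta}\,c_+&b^{3/2}\theta/\sigma_x&b^{L-1/2}\theta/\sigma_y\\
-\text{ kick}&\sqrt{g\theta}\,c_-&b^{5/2}\theta/\sigma_x&b^{L-3/2}\theta/\sigma_y
\end{array}
\]
When $\omega_r=\omega^-_r$, their contributions at a cell with block $s$ are
\begin{equation}\label{eq:kick}
\frac{g\,c_+c_+^\top}{\sqrt{1+g\,c_+^\top sc_+/\theta+b^3a_x^2+b^{2L-1}a_y^2}},\qquad
\frac{g\,c_-c_-^\top}{\sqrt{1+g\,c_-^\top sc_-/\theta+b^5a_x^2+b^{2L-3}a_y^2}}.
\end{equation}

\subsection{The wiring}\label{sec:wiring}
Put $\Sigma_i:=b^{L+2+(L-i)(6+L/2)}$ for $0\le i\le L$.
Among $b^9\Sigma_0$, $gb^9\Sigma_0$ and $g^2b^9\Sigma_0$, choose $W=g^{H+2}$ so that
\[
J:=(H+L^2+2L-8)/3
\]
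is an integer, and put $m_0:=L+2H$.
Then $H,J,m_0=O(L^2)$ and $N\le W^2\le Nb^{O(L)}$. The network has three parts.

\begin{enumerate}[leftmargin=*]
\item \textbf{Cells and sensors.}
There are cells $j=1,\dots,N$, each with three gates.
The gate $x_j$ has depth $3$, size $b^6\Sigma_0$, and cell $j$ as input.
The gate $q_j$ has depth $L+\frac54$, size $b^3\Sigma_0$, and input $x_j$.
The gate $p_j$ has depth $L+\frac54$, size $\Sigma_0$, and inputs $x_j$ and $q_{j+L^2}$, the latter omitted if $j+L^2>N$.

\item \textbf{Prefix networks.}
For each residue class modulo $2L^2$ there is a separate array of relays $(i,k)$, with $1\le i\le L$ and $1\le k\le N$. The output of $(i,k)$ has size $\Sigma_i$.
Its inputs are the outputs of $(i-1,k-\mu D^{i-1})$ for $0\le\mu<D$, as far as these exist.
The output of $(0,j)$ means $p_j$, and it exists in the array only if $j$ lies in that residue class.
For every $k>J$, relay $(L,k-J)$ of each array is attached to cell $k$ with bias $b$.

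\item \textbf{Timers.}
For every cell $k$ and every $m$ with $L\le m<m_0+\min\{k,J\}$, write $3m-2=h+i(L+2)$ with integers $L\le h\le2L+1$ and $0\le i=O(L)$.
Take a new \emph{source} gate of depth $h$ with no inputs, followed by $i+1$ new relays in series.
The last gate has size $b^{L+1}W$, and each earlier gate is $b^3$ times as large as the next.
The last relay is attached to cell $k$ with bias $W^2$.
\end{enumerate}
The timers are needed because the first step from a scalar matrix leaves the cells large. They push the cells down and hold them until the prefix networks take over.

The \emph{load} of a coupling $r$ on a site $u$ is $|r_u|^2/\theta_r$. It bounds the norm of the term $\omega_rr_ur_u^\top$ in~\eqref{eq:real}.

\begin{lemma}[Sizes and loads]\label{lem:book}
For large $g$ the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The network is $Q$-bounded, $|V|=O(N)$, and all $|r|^2$ and $\phi_u^2$ are at most $Nb^{O(L)}$. Each cell has $O(1)$ kicks.
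\item The total load on a gate from couplings other than its own is at most $3b^{-3}$. The load of the coupling of $x_j$ on cell $j$ is at most $b^{-3}$.
\item If $\|s_u\|\le9\sigma_u^2$, then $\|s_u\|\le Q\theta_r$ for every $r$ touching $u$, unless $u$ is a cell and $r$ is a kick of bias $b$.
\item In the state of Lemma~\ref{lem:real}(i), gates satisfy $b^{-h_v}\le a_v\le2b^{-h_v}$ and cells satisfy $I\le s_u^{1/2}\le b^{-L}WI$.
\end{enumerate}
\end{lemma}
\begin{proof}
A gate $v$ loads its input $u$ by $b^3\sigma_v^2/\sigma_u^2\le b^{-3}$.
Between consecutive levels of an array, $\sigma_u/\sigma_v=b^3\sqrt D$, so this load is $b^{-3}/D$, and $u$ feeds at most $D$ gates.
An attached relay has sizes at least $b^{L+1}\sqrt\theta$, so a kick loads each of its two gates by at most $b^{-3}$. This gives (b).

The ratio $|r|^2/\theta_r$ is $g$ or $g^{-7}$ for the private couplings of a cell, $5g+o(1)$ for kicks, and $b+o(1)$ for gates.
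All floors and all $|r|$ are at least $1$, all degrees are at most $D+O(1)$, and all sizes are at most $Wb^{O(L)}$. This gives (a).
In the cases covered by (c), $\sigma_u^2/\theta_r\le b^{2L+10}\le Q/9$.
Finally, $|r_v|\le\sigma_v\le b^{2L+1}\phi_v$ at a gate and $|r_u|\le\sqrt{5g}\,W$ at a cell, which gives (d).
\end{proof}

\subsection{The ideal schedule}\label{sec:ideal}
We now define \emph{levels} $\ell_u(t)$, $t\ge1$, which Section~\ref{sec:lower} shows to approximate $\log_ba_u(t)$.
Cell $j$ is assigned the firing time $t_j:=3(m_0+j)+H$ and the level $\ell_j(t):=\min\{0,(t-t_j)/20\}$.
A gate starts at $\ell_v(1):=-h_v$ and follows
\begin{equation}\label{eq:ideal}
\ell_v(t+1):=\clip_{-h_v,0}\big(\ell_v(t)-\pi_v(t)\big),\qquad\pi_v(t):=\max\Big\{-1,\ 1+\max_{u\text{ input of }v}\ell_u(t)\Big\},
\end{equation}
with $\pi_v=-1$ if there are no inputs.
Thus a gate falls by one if its highest input is at $0$, stays put if that input is at $-1$, and rises by one if all inputs are at most $-2$.

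A time $t$ is a \emph{reset} for $v$ if $(\ell_v(t),\pi_v(t))$ is $(0,-1)$ or $(-h_v,1)$.
For an attached relay $(x,y)$, the $+$ kick is \emph{on} if $\ell_x\le-2$ and $\ell_y\le-L$. The $-$ kick is \emph{on} if $\ell_x\le-3$ and $\ell_y\le-L+1$. Otherwise a kick is \emph{off}.

\begin{tbox}
\begin{lemma}[Schedule]\label{lem:sched}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Relay gates have integer levels. At each time, at most one input of a relay has level above $-L+2$.
\item Every gate has a reset among any $5L$ consecutive times.
\item For each $m$ with $L\le m<m_0+k$, exactly one $+$ kick of cell $k$ is on at time $3m+1$, and exactly one $-$ kick is on at time $3m+2$. No other kick of cell $k$ is on at any time $t\ge3$.
\end{enumerate}
\end{lemma}
\end{tbox}
\begin{proof}
\emph{Start-up.}
At times $1,2,3,4$ the gates of depth $3$ have levels $-3,-2,-1,0$.
The gates they feed rise by $2$, pause, and are back at their lowest level at time $6$.
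So at time $6$ every relay is \emph{at rest}, meaning $(\ell_x,\ell_y)=(0,-L)$, and no kick is on for $3\le t\le6$.
For $t\ge6$, say that a gate \emph{carries the pulses} $I_1,I_2,\dots$, which are intervals with integer or infinite endpoints, if
\[
\max\{\ell(t),-L\}=-\min\{\operatorname{dist}(t,I_1\cup I_2\cup\cdots),L\}.
\]

\emph{Relays.}
Let a relay at rest receive a pulse $[\tau,\tau']$ with $\tau'-\tau\ge L$.
By~\eqref{eq:ideal}, $\ell_x$ equals $-1,-2,-3$ at times $\tau+1,\tau+2,\tau+3$. It stays at $-3$ until $\tau'+2$ and is back at $0$ at time $\tau'+5$.
The level $\ell_y$ equals $-L$ until $\tau+2$ and then rises by one per step to $0$. It stays there until $\tau'+5$ and then falls by one per step.
Hence the output carries the pulse $[\tau+L+2,\tau'+5]$, and the relay is at rest at time $\tau'+L+5$.
If the relay is attached, its $+$ kick is on only at time $\tau+2$ and its $-$ kick only at time $\tau+3$.

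\emph{Sensors.}
The gate $x_j$ has $\pi(t_j-20+i)=i/20$ for $|i|\le20$.
Its level at time $t_j-19+i$ is therefore $\max\{-3,-i(i+1)/40\}$ for $i\ge0$.
This level first drops below $-1$ at time $t_j-13$. It takes the values $-1.05,-1.4,-1.8$, and is below $-2$ from time $t_j-10$ on.
So $q_j$ and $p_j$ rise by $0.05+0.4+0.8=\frac54$, reach $-L$ at time $t_j-10$, and reach $0$ at time
\[
\tau_j:=t_j+L-10.
\]
Thus $q_j$ carries $[\tau_j,\infty)$ and $p_j$ carries $[\tau_j,\tau_j+3L^2]$.
If $j+L^2>N$, the pulse of $p_j$ never ends. In that case $j$ is the last index in its residue class, and right endpoints below are read as $\infty$.

\emph{Prefix networks.}
By uniqueness of base-$D$ expansions, a gate $p_j$ of an array has exactly one path to its relay $(i,k)$ if $0\le k-j<D^i$, and none otherwise.
By induction on $i$, that relay receives, for each such $j$ and on exactly one input, the pulse
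\[
\big[\tau_j+(i-1)(L+2),\ \tau_j+3L^2+5(i-1)\big].
\]
Indeed, these pulses have length at least $2L^2$ and are separated by at least $3L^2$, so the relay comes to rest between them and the previous computation applies.
This and the start-up computation prove (a); timer relays have only one input.
Each transition described above lasts at most $\max\{40,2L+1\}<5L$ steps, and consecutive transitions of a gate are separated by resets. This proves (b).

\emph{Kick times.}
By the choice of $J$, the pulse from $p_j$ reaches the last level at time
\[
\tau_j+(L-1)(L+2)=3m-1,\qquad\text{where }m=m_0+j+J-1.
\]
It switches on the two kicks at times $3m+1$ and $3m+2$.
Since $D^L=N$, it acts on cell $k$ exactly when $j\le k-J$.
So the arrays serve cell $k$ once for each $m$ with $m_0+J\le m<m_0+k$.
The source of a timer carries $[h+1,\infty)$, so its last relay receives a pulse at time $h+1+i(L+2)=3m-1$.
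The timers therefore supply exactly the remaining values of $m$ in (c).
\end{proof}

\section{A Nearly Linear Lower Bound at Unit Step Size}\label{sec:lower}
Apply Lemma~\ref{lem:real} to the network, and run~\eqref{eq:FP} from a scalar matrix. By~\eqref{eq:descent}, $S_1=\rK(I)$.
We show that the true trajectory follows the schedule for all time.
Errors do not accumulate, because a gate forgets its error at each reset and a cell forgets its past through~\eqref{eq:nil}.

The input relation has no cycles. Give cells rank $0$, and give a gate a rank one larger than the largest rank of its inputs, or rank $1$ if it has none.
Ranks are $O(L)$. Put $\delta_k:=(12L)^k\delta_0$, with $\delta_0=\delta_0(L)>0$ so small that $\delta_k\le1/100$ for every rank $k$ that occurs.

\begin{tbox}
\begin{prop}[Tracking]\label{prop:track}
For large $g$ and all $t\ge1$:
\begin{enumerate}[label=(\roman*),leftmargin=*]
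\item $S_t=s(t)\oplus z(t)$ with $z(t)\in\mathcal Z$, and $Q^{-2}I\le s_u(t)\le9\sigma_u^2I$ at every site.
\item Every gate $v$ of rank $k$ satisfies $|\log_ba_v(t)-\ell_v(t)|\le\delta_k$.
\item Cell $j$ satisfies $a_j(t)\le b^{-2}$ if $t\le3(m_0+j)$, and $|\log_ba_j(t)-\ell_j(t)|\le\delta_0$ if $t\ge3(m_0+j)$.
\end{enumerate}
\end{prop}
\end{tbox}
\begin{proof}
The case $t=1$ is Lemma~\ref{lem:real}(i) with Lemma~\ref{lem:book}(d).
Assume the claims up to time $t$.
Then~\eqref{eq:real} holds at all those times, and $z(t+1)\in\mathcal Z$.
By Lemma~\ref{lem:book}(c), formulas~\eqref{eq:drive} and~\eqref{eq:gate} are exact. So is~\eqref{eq:kick}, except that $c_\pm^\top sc_\pm$ may be replaced by a smaller nonnegative number.
The estimates below concern times up to $t+1$ and use only multipliers at times up to $t$.

\emph{Step 1: gates.}
Let $v$ have rank $k$. We first check that
\begin{equation}\label{eq:press}
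|\log_b\Pi_v-\pi_v|\le\delta_{k-1}+o(1).
\end{equation}
Input gates of level at most $-L+2$ contribute at most $Db^2b^{-2L+5}\le b^{-2}$ to $\Pi_v^2$ in total, and they do not affect $\pi_v$.
Up to time $3(m_0+j)$, an input cell $j$ contributes at most $b^{-2}$, and it does not affect $\pi_v$ because its level is at most $-H/20\le-2$.
By Lemma~\ref{lem:sched}(a) at most two inputs remain, and (ii) and (iii) give~\eqref{eq:press}.

In particular $\Pi_v\le b^{1.1}$. The loads of Lemma~\ref{lem:book}(b) and the error $E_v$ are thus $o(1)$ relative to~\eqref{eq:gate}, and the next amplitude is
\[
a_v'=b^{-h_v}+(1+o(1))\frac{a_v}{\sqrt{a_v^2+\Pi_v^2}}.
\]
Hence $b^{-h_v}\le a_v'\le3$, which is (i) for gates, and
\[
\log_ba_v'=\clip_{-h_v,0}(\log_ba_v-\log_b\Pi_v)+o(1).
\]
Compare this with~\eqref{eq:ideal}. Clipping is $1$-Lipschitz, so the error in (ii) grows by at most $2\delta_{k-1}$ per step.
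At a reset, the ideal argument of the clip lies at distance $1$ outside $[-h_v,0]$. The true argument is then clipped to the same endpoint, and the error returns to $o(1)$.
By Lemma~\ref{lem:sched}(b), the error never exceeds $2(5L+1)\delta_{k-1}\le\delta_k$. This proves (ii).

\emph{Step 2: the multiplier of a cell.}
Fix cell $j$, drop its index, and write its multiplier as $s^{-1/2}+M$.
By~\eqref{eq:drive} and~\eqref{eq:kick}, $\frac13g^{-7}I\le M\le O(g)I$.
The next block is $YY^\top$, where
\[
Y=I+Ms^{1/2}=M^{1/2}\big(I+M^{1/2}s^{1/2}M^{1/2}\big)M^{-1/2}.
\]
Its least eigenvalue is at least $\lambda_{\min}(M)/\lambda_{\max}(M)\ge g^{-9}$. This is the lower bound in (i).

If a kick is off, integrality of the levels and (ii) make one of the last two terms under its root in~\eqref{eq:kick} at least $b^{0.98}$. The kick then contributes $O(g^{-8})$.
If it is on, both terms are at most $b^{-0.98}$. It then contributes $g\,c_\pm c_\pm^\top+O(g^{-7})$, provided $\|s\|\le g^{-9}\theta$.
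Consequently:
\begin{align}
M&=(a^2+g^{-2})^{-1/2}M_0+O(g^{-7})&&\text{if all kicks are off,}\label{eq:off}\\
M&=gM_0+O(g^{-7})&&\text{if all kicks are off and }a\le b^{-2},\label{eq:zero}\\
M&=gM_\pm+O(g^{-7})&&\text{if just one $\pm$ kick is on, }a\le b^{-2},\ \|s\|\le g^{-9}\theta.\label{eq:on}
\end{align}

Define $A_1:=s(1)^{1/2}$ and $A_{\tau+1}:=(s(\tau)^{-1/2}+M(\tau))A_\tau$. Then $A_\tau A_\tau^\top=s(\tau)$, and
\begin{equation}\label{eq:lin}
A_{\tau+1}=M(\tau)A_\tau+\Omega_\tau,\qquad\text{with }\Omega_\tau:=s(\tau)^{-1/2}A_\tau\text{ orthogonal.}
\end{equation}
Let $\xi_\tau:=|A_\tau^\top e_1|=Wa(\tau)$ and $\zeta_\tau:=|A_\tau^\top e_2|$.

\emph{Step 3: the cell is held until time $3(m_0+j)$.}
For $\tau\le3L$, the bound $\|M\|=O(g)$ and Lemma~\ref{lem:book}(d) give $\|A_\tau\|=O(g^{3L}b^{-L}W)=o(b^{-3}W)$.
Put
\[
U_m:=\xi_{3m}+g^{-4}\zeta_{3m}+g^2,
\]
so that $U_L\le b^{-3}W$. We claim that
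\begin{equation}\label{eq:U}
U_m\le6g^2+g^{-(m-L)/2}U_L\qquad(L\le m\le m_0+j).
\end{equation}
Suppose this holds for some $m<m_0+j$.
Then $U_m\le2b^{-3}W$. If $m\ge m_0$, then also $U_m\le7g^2$, because $g^{-H}W=g^2$.

We have $\|A_{3m}\|\le g^4U_m\le b^{-2}W$, and all kicks are off at time $3m$.
By~\eqref{eq:zero} and~\eqref{eq:lin}, $\|A_{3m+1}\|=O(gU_m)$, and hence $\|A_{3m+2}\|=O(g^2U_m)$. Both are at most $b^{-2}W$.
This verifies the hypotheses of~\eqref{eq:on} when $\theta=W^2$.
Kicks of bias $b$ are on only for $m\ge m_0$, and then $\|s\|=O(g^8)\le g^{-9}b$ at both kick times.
By Lemma~\ref{lem:sched}(c), the matrices $M(3m)$, $M(3m+1)$, $M(3m+2)$ are therefore $gM_0$, $gM_+$, $gM_-$, up to errors $O(g^{-7})$.
Three applications of~\eqref{eq:lin} give
\[
A_{3m+3}=g^3M_-M_+M_0A_{3m}+g^2M_-M_+\Omega_{3m}+O\big(g^{-5}\|A_{3m}\|+g\big).
\]
The remainder is $O(U_m/g)$.
By~\eqref{eq:nil}, $e_1^\top M_-M_+=-4e_2^\top$, so the first term has zero first row. Thus
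\begin{equation}\label{eq:round}
\xi_{3m+3}=4g^2+O(U_m/g),\qquad\zeta_{3m+3}=O(g^3U_m).
\end{equation}
Hence $U_{m+1}\le5g^2+g^{-1/2}U_m$, which proves~\eqref{eq:U}.
We have also shown that $\|A_\tau\|\le b^{-2}W$ for $\tau\le3(m_0+j)$. This gives (i) and the first part of (iii) in that range.

\emph{Step 4: the cell fires.}
At time $3(m_0+j)$, equation~\eqref{eq:round} gives $\xi=(4+o(1))g^2$ and $\zeta=O(g^5)$. From then on all kicks are off.
As long as $g^2\le\xi\le2W$ and $\zeta\le g^4\xi$, equations~\eqref{eq:off} and~\eqref{eq:lin} give next values
\[
\xi'=(1+o(1))(a^2+g^{-2})^{-1/2}\xi,\qquad\zeta'=O(g^{-2}\xi).
\]
So $\frac12\min\{1,ga\}\le a'\le2\min\{1,ga\}$. The two conditions persist, and $\|A\|\le3W$.
Starting from $a=(4+o(1))g^{-H}$, we obtain $\log_ba(\tau)=\ell_j(\tau)+o(1)$ during the $H$ steps up to time $t_j$.
Afterwards $a\in[\frac12,2]$ forever. This completes (i) and (iii).
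\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
At time $N$, every cell $j\ge N/3$ has amplitude at most $b^{-2}$, and there are at least $N/2$ such cells.
Let $\Delta$ equal $\frac14W^2e_1e_1^\top$ on these cells and zero elsewhere.
Lemma~\ref{lem:real}(ii) applies to $S':=S_N+\Delta$.
Keeping only the coupling $We_1$ in~\eqref{eq:real}, we see that the block $T_j$ of $\rT(S')$ at each of these cells satisfies
\[
e_1^\top T_je_1\ge\big(\tfrac14+b^{-4}+g^{-2}\big)^{-1/2}-Q^{-1}\ge\tfrac32.
\]
By descent and convexity, for every $t\le N$,
\[
\eps_t\ge f(S_N)-f(S')\ge\tfrac12\Tr\big[(\rT(S')-I)\Delta\big]\ge\frac{NW^2}{32}\ge\frac{N^2}{32}.
\]

It remains to choose the parameters.
By Lemmas~\ref{lem:real} and~\ref{lem:book}(a), there is an absolute constant $C_1$ such that the construction works for every $\alpha\le b^{-C_1L}$, with
\[
n\le b^{C_1L},\qquad d\le Nb^{C_1L},\qquad R_i\le\beta I\ \text{ for }\ \beta:=Nb^{C_1L}.
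\]
The bound above gives $\eps_t\ge b^{-3C_1L}d\beta$ for $t\le N$.
Fix $L\ge10$ with $L>3C_1/\gamma$.
Given a large $\kappa$, let $g$ be the largest integer with $Nb^{2C_1L}\le\kappa$, and put $\alpha:=\beta/\kappa\le b^{-C_1L}$.
As $\kappa\to\infty$ we have $\log_b\kappa\to L^2+2C_1L$, while $\log_bN=L^2$.
Hence $N\ge\kappa^{1-\gamma}$, $b^{3C_1L}\le\kappa^\gamma$ and $d\le\kappa$.
Also $\eps_0\le f(S_0)\le d\beta$.

The iterates are at least $\alpha I$ by Proposition~\ref{prop:track}(i), and at most $\beta I$ by~\eqref{eq:descent}.
Finally, multiplying the ensemble by a scalar gives any prescribed $\alpha,\beta$ with ratio $\kappa$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
The upper bound is Proposition~\ref{prop:upper}.
On the instance of Theorem~\ref{thm:main} the two algorithms coincide, and every iterate is an admissible start. So $\eps_{kt_*}\le\epsilon^k\eps_0$ for all $k$.
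Some $k=O_\epsilon(\log\kappa)$ has $\epsilon^k<\kappa^{-\gamma}$, which forces $kt_*>\kappa^{1-\gamma}$. Since $\gamma$ is arbitrary, the claim follows.
\end{proof}

\begin{remark}[Refined interval]
Afham also clips to $[\alpha',\beta']$, where $\alpha'=(\sum_iw_i\lambda_{\min}(R_i)^{1/2})^2$ and $\beta'=\lambda_{\max}(\sum_iw_iR_i)$.
Here $\alpha'=\alpha$, and $\rK(S)\le\beta'I$ by~\eqref{eq:descent}. This clipping is never active either, so Theorem~\ref{thm:main} covers that variant.
\end{remark}

\begin{remark}[Multiplicity two suffices]\label{rem:two}
In the notation of Lemma~\ref{lem:real}, let $R:=\bigoplus_cR^{(c)}$ act on $\mathbb C^\chi\otimes\mathbb C^d$.
Take the group generated by the Heisenberg--Weyl operators on $\mathbb C^\chi$ and the sign changes of single blocks of $\mathbb C^d$.
Its invariant matrices are the $I\otimes S$ with $S$ block diagonal. The blocks have size at most two, so every irreducible constituent has multiplicity at most two.
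The iteration for Problem~\ref{P2} is then exactly the one analyzed above, and both the gap and the dimension are multiplied by $\chi$.
\end{remark}

\section{Square-Root Complexity for Multiplicity-Free Representations}\label{sec:comm}
When the invariant matrices commute, the cancellation~\eqref{eq:nil} is impossible. The local rate then holds globally, up to a logarithm.

\begin{tbox}
\begin{theorem}\label{thm:comm}
Consider Problem~\ref{P2} for a multiplicity-free representation.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $S_0$ is scalar, then $\eps_t\le\Tr[R]\log d/(2t)$ for all $t\ge1$.
\item From every invariant $S_0\in\abi$, the gap halves every $\lceil2\sqrt\kappa\,(2+\log\kappa)\rceil$ steps.
\item Already for $d=2$, halving the gap can take $\Omega(\sqrt\kappa)$ steps.
\end{enumerate}
\end{theorem}
\end{tbox}
\begin{proof}
Let $S$ be invariant, and put $X:=S^{-1}\#R$, $X_\star:=S_\star^{-1}\#R$ and $T:=\Phi(X)$.
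Since $\Phi(X_\star)=I$, the number $v:=\Tr S_\star$ equals $\rF(R,S_\star)$, and
\[
2\eps(S)=\Tr S-2\rF(R,S)+v.
\]
By~\eqref{eq:descent}, $2\eps(S)\ge\Tr\rK(S)-2\rF(R,S)+\Tr S$. Thus $\Tr\rK(S)\le v$.

Apply $\Phi$ entrywise to the positive block matrix $\left(\begin{smallmatrix}X&X_\star\\X_\star&X_\star X^{-1}X_\star\end{smallmatrix}\right)$ and take a Schur complement. This gives $T^{-1}\le\Phi(X_\star X^{-1}X_\star)$, and so
\[
\Tr[S_\star T^{-1}]\le\Tr[X_\star S_\star X_\star X^{-1}]=\Tr[RX^{-1}]=\rF(R,S).
\]
Let $\mathrm D(S):=\Tr[S_\star(\log S_\star-\log S)-S_\star+S]\ge0$.
Commutativity gives $\log\rK(S)=\log S+2\log T$. With $\log T\ge I-T^{-1}$, we obtain
\[
\mathrm D(S)-\mathrm D(\rK(S))\ge2\big(v-\rF(R,S)\big)+\Tr S-v=2\eps(S).
\]
Summing and using descent yields $\eps_t\le\mathrm D(S_0)/(2t)$.
All scalar starts give the same iterates for $t\ge1$, and $\mathrm D(\frac vdI)\le v\log d\le\Tr[R]\log d$. This proves (i).

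For (ii), the matrices $T$ and $S$ commute and $\sqrt\alpha\,I\le TS^{1/2}\le\sqrt\beta\,I$, so the iterates stay in $\abi$.
We use the scalar inequality
\[
2u^2\log u-u^2+1\le(2+2\max\{0,\log u\})(u-1)^2\qquad(u>0).
\]
For $u\ge1$ it follows from $\log u\le(u^2-1)/(2u)$. For $u\le1$ it holds because $3-4/u+1/u^2-2\log u$ is decreasing and vanishes at $1$.
Applying it in a common eigenbasis of $S$ and $S_\star$, and then using~\eqref{eq:growth}, gives
\[
\mathrm D(S)\le(2+\log\kappa)\,\rB(S,S_\star)\le2\sqrt\kappa\,(2+\log\kappa)\,\eps(S)\qquad(S\in\abi).
\]
Hence $\eps_{k+t}\le\sqrt\kappa\,(2+\log\kappa)\,\eps_k/t$, which proves (ii).

For (iii), take the group $\{I,\operatorname{diag}(1,-1)\}$, and let $R$ have eigenvalues $\alpha,\beta$ with eigenvectors $(1,\pm1)^\top$.
For $S=\operatorname{diag}(x_1^2,x_2^2)$ with $x_1,x_2>0$,
\[
\rF(R,S)^2=\Tr[RS]+2\sqrt{\det(RS)}=x^\top Gx,
\]
where $G$ has eigenvalues $\frac12(\sqrt\beta\pm\sqrt\alpha)^2$ and eigenvectors $(1,\pm1)^\top$.
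The iteration is the power method $x\mapsto Gx/\sqrt{x^\top Gx}$.
Its derivative at the fixed point multiplies $(1,-1)^\top$ by $\varrho:=\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^2$.
As the start approaches the optimum along that direction, $\eps_t/\eps_0\to\varrho^{2t}$ for each $t$. This proves (iii).
\end{proof}

\section{Conclusion}
The dimension-free iteration complexity of unit-step RGD for the BW barycenter has exponent exactly $1$ in the condition number, with or without clipping.
For multiplicity-free invariant projections the exponent is exactly $1/2$.
Any guarantee that explains the much faster convergence seen in practice must therefore use more about the data than $\kappa$.

Our instances are highly structured, and the threshold on $\kappa$ in Theorem~\ref{thm:main} is far too large for simulation.
We do not remove the factor $\kappa^{o(1)}$, and we do not show that the factors $\kappa$ and $\log(1/\epsilon)$ must multiply.
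The dimension of the instances grows with $\kappa$, so the exponent in fixed dimension remains open, as does the exponent for other step sizes.

\appendix

\section{The Matching Upper Bound}\label{app:upper}
We prove an upper bound of the order found in~\cite{RLCW26}, with a worse constant. As in that work, small eigenvalues of the iterate are charged to the diagonal part of the step.

\begin{tbox}
\begin{prop}\label{prop:upper}
If $0<S_0\le\beta I$, both the FP and the projected iterates satisfy $\eps_{t+1}\le\big(1-\frac1{10\kappa}\big)\eps_t$.
\end{prop}
\end{tbox}
\begin{proof}
Let $0<S\le\beta I$, and put $G:=\rT(S)-I$ and $\Gamma:=\Tr[SG^2]$.
Clipping to $[\alpha,\beta]$ is non-expansive for the BW distance by the Projection Lemma of~\cite{Afh26}. It fixes each $R_i$, so it does not increase $f$.
By~\eqref{eq:descent}, it therefore suffices to prove $2\eps(S)\le10\kappa\Gamma$.

Let $P$ be the spectral projector of $S$ for the eigenvalues below $\alpha/4$, and let $k$ be its rank.
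Since $\rT(S)\ge\sqrt\alpha\,S^{-1/2}$, each such eigenvalue $\lambda_j$ satisfies $\sqrt{\lambda_j}\,G_{jj}\ge\sqrt\alpha/2$ in an eigenbasis of $S$. Hence $k\alpha\le4\Gamma$.
Put $S':=PSP+P^\perp S_\star P^\perp\le\beta I$.
The difference $S'-S_\star$ has rank at most $2k$ and norm at most $\beta$.
By~\eqref{eq:growth} and the Powers--St{\o}rmer inequality $\|A^{1/2}-B^{1/2}\|_{\rF}^2\le\Tr|A-B|$~\cite{PS70},
\[
2\eps(S')\le\rB(S',S_\star)\le2k\beta\le8\kappa\Gamma.
\]

Let $X_i:=S^{-1}\#R_i$. Since $X_iS^{1/2}$ is a square root of $R_i$, the distance $\rB(R_i,S')$ is the minimum of $\|Y-X_iS^{1/2}\|_{\rF}^2$ over $YY^\dagger=S'$~\cite{BJL19}.
With $E:=Y-S^{1/2}$, expanding gives
\[
\|Y-X_iS^{1/2}\|_{\rF}^2=\rB(R_i,S)+\Tr[(I-X_i)(S'-S)]+\Tr[X_iEE^\dagger].
\]
Choose the square root $Y$ of $S'$ that minimizes $x:=\|S^{-1/4}E\|_{\rF}$. As $X_i\ge\sqrt\alpha\,S^{-1/2}$, we get
\[
2\big(f(S)-f(S')\big)\le\Tr[G(S'-S)]-\sqrt\alpha\,x^2.
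\]
Because $S'-S$ is supported on the range of $P^\perp$, we may replace $G$ by $G':=P^\perp GP^\perp$. This matrix satisfies $\|S^{1/4}G'\|_{\rF}^2\le2\Gamma/\sqrt\alpha$.
Since $S'-S=ES^{1/2}+YE^\dagger$, the right-hand side is at most
\[
2\sqrt\beta\,\|S^{1/4}G'\|_{\rF}\,x-\sqrt\alpha\,x^2\le\frac{\beta}{\sqrt\alpha}\|S^{1/4}G'\|_{\rF}^2\le2\kappa\Gamma.
\]
Adding the two estimates proves the claim.
\end{proof}

\section{Exit from the Well-Conditioned Set after a Scalar Start}\label{app:exit}
\begin{tbox}
\begin{prop}
There is a weighted ensemble of four real $4\times4$ matrices, each at least $I$, whose FP iterates from a scalar start satisfy $\lambda_{\min}(S_2)<1$.
\end{prop}
\end{tbox}
\begin{proof}
We first find an exit from a non-scalar start in dimension two.
Fix $\bar S>0$ and a nonzero vector $r$ that is not an eigenvector of $\bar S$. Take $R_1=I$ and $R_2=I+\delta^{-2}rr^\top$ with weights $1-\delta$ and $\delta$.
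By~\eqref{eq:gm}, as $\delta\to0$,
\[
\rK(\bar S)\to(I+ru^\top)(I+ru^\top)^\top=I+rr^\top+ru^\top+ur^\top,\qquad u:=\bar S^{1/2}r/|\bar S^{1/2}r|.
\]
Since $r$ and $u$ are linearly independent, $rr^\top+ru^\top+ur^\top$ is indefinite. Fix $\delta$ with $\lambda_{\min}(\rK(\bar S))<1$, and put $\beta:=\|R_2\|$.

We now make the first step from the identity imitate $\bar S$. For $c,q>0$ define
\[
P:=(cq)^{1/2}\bar S^{1/4},\qquad V_\pm:=\begin{pmatrix}P\\ \pm qI\end{pmatrix},\qquad\tilde R_i^\pm:=(R_i\oplus I)+V_\pm V_\pm^\top\ge I,
\]
and give $\tilde R_i^\pm$ half the weight of $R_i$.
The two signs cancel the off-diagonal blocks, so the iterates are block diagonal and can be computed from the sign $+$ alone.
The matrix $(\tilde R_i^+)^{1/2}$ is within $\sqrt\beta$ in norm of $(V_+V_+^\top)^{1/2}=V_+(P^2+q^2I)^{-1/2}V_+^\top$.
Hence $S_1=s\oplus z$, where along a sequence $q\to\infty$,
\[
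z/q^2\to I,\qquad s\to s_c\ge I,\qquad\|s_c^{1/2}-c\bar S^{1/2}\|\le\sqrt\beta.
\]

Put $X:=S_1^{-1}\#\tilde R_i^+$ and $\Lambda:=\left(\begin{smallmatrix}I&-P/q\\0&I/q\end{smallmatrix}\right)$.
Then $\Lambda\tilde R_i^+\Lambda^\top\to R_i\oplus I$ and $\Lambda S_1^{-1}\Lambda^\top\to s_c^{-1}\oplus0$.
The geometric mean commutes with congruences and is continuous when one argument is positive definite. So $\Lambda X\Lambda^\top\to(s_c^{-1}\#R_i)\oplus0$.

The identity $XS_1X=\tilde R_i^+$ gives $X_{22}zX_{22}\le(1+q^2)I$, so $X_{22}$ is bounded.
Since $P/q\to0$, the triangle inequality for the norm $y\mapsto(y^\top Xy)^{1/2}$ shows that $X_{11}\to s_c^{-1}\#R_i$.
The first block of $S_2$ therefore tends to $\rK(s_c)=\rK(s_c/c^2)$, where $\rK$ is the map of the two-dimensional ensemble.
This tends to $\rK(\bar S)$ as $c\to\infty$. Taking $c$ large and then $q$ large gives $\lambda_{\min}(S_2)<1$.
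\end{proof}

\end{document}
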